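# Randomization Tests that are Valid for Every Statistic: A Characterization for Finite Groups and Finite Sample Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the resampling schemes whose $p$-values, with ties broken at random, are approximately valid for every test statistic. On a finite sample space and under any composite null, they are the schemes that are close, in a weak norm, to resampling conditionally on an approximately sufficient, possibly randomized, statistic. The distance is at most a universal constant times the worst-case size error, however large the space or the null. For transformations drawn from a fixed distribution on a finite group, approximate validity for all statistics and all invariant laws is equivalent to spectral closeness to the uniform distribution on a subgroup. We use this to study residual randomization in high-dimensional regression, where the transformations do not form a group and may be selected from the covariates.

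## 1 Introduction

A randomization test compares a statistic with its values on transformed copies of the data. If the transformations form a group that preserves the null, the test is exact for any statistic (Hoeffding, 1952).

Residual randomization (Toulis, 2019) carries this idea to regression. Wang, Lee, Toulis and Kolar (2021) developed it for the debiased Lasso by bounding the Wasserstein distance between a feasible reference distribution and an oracle one built from the true errors. They describe the oracle test as exact. However, their analysis uses subsets of the balanced sign flips, or of the permutations that exchange two halves of the sample. These sets are not groups, so the classical argument does not apply. The authors also ask whether the covariates could be used to select the transformations. Both points raise the same question: which collections of transformations give a valid test?

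Existing work gives counterexamples and sufficient conditions. Southworth et al. (2009) showed that balanced permutations can be anti-conservative. Hemerik and Goeman (2018) and Ramdas et al. (2023) restored validity for arbitrary collections by changing the test with an extra random transformation. Koning and Hemerik (2024) and Li et al. (2026) improved power by choosing a subgroup. Dutz and Zhang (2025) studied the different question of which nulls admit an invariance.

Group invariance is a special case of conditioning on a sufficient statistic (Bartlett, 1937; Engen and Lillegård, 1997). Barber and Janson (2022) showed that approximate sufficiency gives approximate validity for every statistic. We prove a converse on finite spaces: there is essentially no other way to obtain that guarantee. We know of no earlier converse of this kind.

The proof rests on the stability of idempotent Markov kernels. The exact idempotents were described by Kawada and Itô (1940) and Blackwell (1942). Kitaev (2024) treated near idempotents in a much stronger norm than validity provides. Our decomposition adapts the smoothing and greedy removal of Kun (2016). The extraction of a subgroup is related to an argument of Kun and Thom (2019), and the passage to the spectral norm is due to Conlon and Zhao (2017).

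### 1.1 Contributions

Theorem 1 concerns any resampling scheme on a finite space. Suppose its size exceeds the nominal level by at most $D$ for all statistics, levels and null laws. Then one conditional resampling scheme reproduces its $p$-values, for every statistic and null law, with mean error $O(D\log(2+1/D))$. The conditioning statistic may be randomized, and it is sufficient up to a total variation error $O(D)$.

Theorem 2 concerns finite groups acting on $\mathbb R^n$, so the data may be continuous. It shows that one spectral quantity determines the worst-case Wasserstein error of the $p$-value, up to a logarithm that cannot be removed. A selection of transformations that is asymptotically valid for every statistic therefore has the local power of a subgroup test.

Section 4 applies the criterion. Any rule that uses the covariates to retain a fraction $\rho\gg1/n$ of the even permutations is asymptotically valid, and the order $1/n$ is sharp. We also determine when the full transformation classes of Wang et al. (2021) are asymptotically valid for every statistic.

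## 2 Methodology

### 2.1 Setup

The letter $C$ denotes universal constants. We put $\phi(t)=t\log(2+1/t)$ and $\phi(0)=0$. This function is increasing and concave.

Let $\Omega$ be finite, and let the null hypothesis be a nonempty set $\mathcal M$ of laws on $\Omega$. A *resampling scheme* is a Markov kernel $K$, where $K(x,\cdot)$ is the law of a copy of the data $x$. For a statistic $T:\Omega\to\mathbb R$ and an independent $U\sim\mathrm{Unif}[0,1]$, the $p$-value is
$$
\pi^K_T=K(x,\{T>T(x)\})+U\,K(x,\{T=T(x)\}).
$$
We measure its worst-case error by
$$
D=\sup_{\mu\in\mathcal M,\;T,\;\pi_0\in[0,1]}\big\{P_\mu(\pi^K_T\le\pi_0)-\pi_0\big\},
\qquad
D_1=\sup_{\mu\in\mathcal M,\;T}d_1(\pi^K_T,U),
$$
where $d_1$ is the Wasserstein-1 distance between the laws. Since $\pi^K_{-T}$ has the law of $1-\pi^K_T$, the number $D$ also bounds the Kolmogorov distance to uniformity. Hence $D_1\le D$.

Inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ of functions refer to the law under consideration, while $|\cdot|_q$ is the vector $q$-norm. For a matrix $B$ indexed by $\Omega$, define
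$$
\|B\|_\mu=\max_{|f|\le1}\sum_x\mu(x)\,|Bf(x)|.
$$
Because $f$ cannot depend on $x$, this is much weaker than a total variation norm of the rows.

### 2.2 Conditional Resampling

A *block kernel* $\Pi$ consists of a partition of $\Omega$ and a law $q_A$ on each block $A$, with $\Pi(x,\cdot)=q_A$ for $x\in A$. We write $x\sim y$ when $x$ and $y$ share a block. The quantity
$$
|\mu\Pi-\mu|_1=\sum_A\mu(A)\,|q_A-\mu(\cdot\mid A)|_1
$$
measures the failure of sufficiency. If it vanishes, then $\Pi$ is a conditional expectation under $\mu$, and $\pi^\Pi_T$ is uniform for every $T$.

The distance from $K$ to conditional resampling is
$$
\eta=\inf\ \sup_{\mu\in\mathcal M}\ \mathbb E\big[\|K-\Pi\|_\mu+|\mu\Pi-\mu|_1\big]. \tag{1}
$$
The infimum is over random block kernels $\Pi$ drawn independently of the data.

### 2.3 Selected Transformations

Let $\Gamma$ be a finite group of invertible $n\times n$ matrices, and let $\varepsilon\in\mathbb R^n$ have a $\Gamma$-invariant law. For a law $Q$ on $\Gamma$, let $\pi^Q_T$ be the $p$-value obtained from the copies $G\varepsilon$, $G\sim Q$. A set of transformations corresponds to the uniform law on that set. We define $D(Q)$ and $D_1(Q)$ by taking suprema over all invariant laws and all measurable statistics.

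On functions $f:\Gamma\to\mathbb R$, put $K_Qf(x)=\sum_gQ(g)f(gx)$. Write $K_H$ and $\pi^H_T$ when $Q$ is uniform on a subgroup $H$, and set
$$
\lambda(Q,H)=\|K_Q-K_H\|_{2\to2},\qquad \lambda(Q)=\min_H\lambda(Q,H).
$$
A small value means that $Q$ lies mostly in $H$ and defines a strong expander there. Its support may still be a tiny part of $H$.

### 2.4 High-Dimensional Residual Randomization

Consider $Y=X\beta+\varepsilon$ and $H_0:a^\top\beta=a_0$, with errors that are $\Gamma$-invariant given $X$. Let $\hat\beta$ be any estimator, and let the matrix $M$ and the law $Q$ be functions of $X$. Following Wang et al. (2021), put
$$
\hat\varepsilon=Y-X\hat\beta,\qquad w=XM^\top a/\sqrt n,\qquad T_n=\sqrt n\,(a^\top\hat\beta-a_0)+w^\top\hat\varepsilon .
$$
The feasible $p$-value is $\hat\pi=Q\{G:w^\top G\hat\varepsilon>T_n\}$. The oracle $p$-value is $\pi^Q_T$ for $T(\varepsilon)=w^\top\varepsilon$. Their analysis bounds
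$$
r=|\hat\beta-\beta|_1\Big\{\sqrt n\,\big|a^\top(I-MX^\top X/n)\big|_\infty+\mathbb E_Q|w^\top GX|_\infty\Big\},
$$
which controls the distance between the two reference distributions. We control the error of the oracle itself.

## 3 Main Results

All proofs are in the supplement. The first lemma shows that closeness in the weak norm is enough for validity.

**Lemma 1.** *Let $\Pi$ be a block kernel with $\mu\Pi=\mu$ and $\|K-\Pi\|_\mu\le\delta$. For every $T$,*
$$
\mathbb E_\mu|\pi^K_T-\pi^\Pi_T|\le \mathbb E_\mu\sup_t\big|(K-\Pi)(x,\{T>t\})\big|\le C\phi(\delta),
$$
*where both $p$-values use the same $U$. At any level, the two tests disagree with probability at most $6\sqrt\delta$. If $\|K-\Pi\|_{2\to2}\le\lambda$, this probability is at most $6\lambda^{2/3}$.*

The converse takes three steps. First, validity forces approximate reversibility and idempotence.

**Lemma 2.** *Let $D_1\le\delta$ for $\mathcal M=\{\mu\}$. There is a $\mu$-reversible kernel $S$ on the support of $\mu$ with*
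$$
\|K-S\|_\mu\le C\delta,\qquad \|S-S^2\|_\mu\le C\delta .
$$
*Moreover, $|\sum_{x,y}\mu(x)(K-S)(x,y)F(x,y)|\le4\delta$ for every symmetric $F$ with $|F|\le1$.*

Second, such a kernel is close to a conditional expectation. This is the central step. The bound is linear and does not depend on the number of blocks.

**Lemma 3.** *Let $S$ be reversible for a positive law $\mu$ on a finite set, with $\|S-S^2\|_\mu\le\delta$. Let $(x,y)$ have law $\mu(x)S(x,y)$. There is a partition, with conditional expectation $\Pi$, such that:*

1. $P(x\not\sim y)\le C\delta$;
2. *for every function $g$,*
$$
\|g-\Pi g\|_2^2\le C\,\mathbb E\big(g(x)-g(y)\big)^2+C\,\mathbb E\big[(g^2+\Pi(g^2))(x)\,1\{x\not\sim y\}\big];
$$
3. $\|S-\Pi\|_\mu\le C\delta$.

Third, a valid scheme nearly preserves the likelihood ratios within the null. This allows one partition to serve many laws.

**Lemma 4.** *Let $\mu_1,\dots,\mu_k\in\mathcal M$, and let $\nu_j>0$ sum to one. Put $\bar\mu=\sum_j\nu_j\mu_j$ and $L_j=\mu_j/\bar\mu$, with $0/0=0$. Then*
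$$
\sum_j\nu_j\sum_{x,y}\bar\mu(x)K(x,y)\Big(\sqrt{L_j(x)}-\sqrt{L_j(y)}\Big)^2\le4D_1 .
$$

Together, the lemmas give the characterization.

**Theorem 1 (Arbitrary Resampling Schemes).** *For every finite $\Omega$, null $\mathcal M$ and kernel $K$,*
$$
\eta/C\le D_1\le C\phi(\eta),\qquad D_1\le D\le6\sqrt\eta .
$$
*There is a random block kernel $\Pi$, whose law depends only on $K$ and $\mathcal M$, such that for all $\mu\in\mathcal M$ and all $T$,*
$$
\mathbb E|\mu\Pi-\mu|_1\le CD,\qquad \mathbb E_\mu|\pi^K_T-\pi^\Pi_T|\le C\phi(D).
$$
*At any level, the two tests disagree with probability at most $C\sqrt D$. If $\mathcal M=\{\mu\}$, then $\Pi$ can be taken nonrandom with $\mu\Pi=\mu$.*

In the setting of Section 2.3, the blocks can be taken to be cosets and the norm can be strengthened.

**Theorem 2 (Selected Transformations).** *For every finite matrix group $\Gamma$ and every law $Q$ on $\Gamma$,*
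$$
\lambda(Q)/C\le D_1(Q)\le C\phi(\lambda(Q)),\qquad D_1(Q)\le D(Q)\le6\lambda(Q)^{2/3}.
$$
*A minimizing subgroup $H$ satisfies $Q(H)\ge1-\lambda(Q)$. For every invariant law, statistic and level, the tests based on $Q$ and $H$ disagree with probability at most $6\lambda(Q)^{2/3}$.*

Thus $D(Q)=0$ exactly when $Q$ is uniform on a subgroup. If $D(Q_n)\to0$, the $Q_n$-tests agree with subgroup tests with probability tending to one. The same holds under any alternatives contiguous to a sequence of invariant laws.

We can now turn a bound on $r$ into a guarantee for the feasible regression test.

**Corollary 1.** *In Section 2.4, assume $H_0$ and condition on $X$. Let $G_H$ be an independent uniform element of a subgroup $H$. For every $u>0$,*
$$
\mathbb E|\hat\pi-\pi^H_T|\le C\phi(\lambda(Q,H))+\mathbb E\min(1,r/u)+P\big(|w^\top(G_H\varepsilon-\varepsilon)|\le u\big),
$$
*and $\pi^H_T$ is exactly uniform.*

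**Remark 1.** Both bounds on $D_1(Q)$ in terms of $\lambda(Q)$ are attained up to constants, with $\lambda(Q)$ arbitrarily small.

**Remark 2.** Random tie-breaking is not essential in Theorem 2. Let $\bar D$ be the worst-case size excess of $\bar\pi=Q\{G:T(G\varepsilon)\ge T(\varepsilon)\}$. Then $\bar D\le D(Q)$ and $\lambda(Q)\le C(\bar D+\max_gQ(g))$.

## 4 Examples

We first consider rules for selecting $Q$. They may depend on $X$ in any way.

**Proposition 1 (Selection Rules).**

1. *Let $Q$ be a law on the permutations of $n\ge5$ objects. Put $\chi=n!\sum_gQ(g)^2$ and $b=\mathbb E_Q\,\mathrm{sgn}(G)$. Then*
$$
\lambda(Q)\le\max\Big\{\sqrt{\chi/(n-1)},\ \min(|b|,1-b)\Big\}.
$$
*In particular, any set consisting of a fraction $\rho$ of the even permutations has $D\le C(n\rho)^{-1/3}$. Some set with $\rho=1/n$ has $D\ge1/2$.*
2. *On sign flips, let $Q(g)\propto e^{-V(g)}$, where changing one sign changes $V$ by at most $\iota$. Then $\lambda(Q)\le\iota/2$. On the other hand, some set containing half of all sign flips has $D\ge1/2$.*
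3. *For each $\delta>0$ there is $m(\delta)$ such that, for all $n\ge5$, some law on at most $m(\delta)$ permutations has $\lambda(Q,A_n)\le\delta$, where $A_n$ is the alternating group. For a law on $m$ sign flips, $\lambda(Q,H)<1$ forces $|H|\le2^m$.*

Part 1 covers the balanced permutations of Southworth et al. (2009), which move exactly half of each of two equal samples to the other. They form a fraction of order $n^{-1/2}$ of all permutations, and composing with a transposition within one sample shows that $b=0$. Their additive size error therefore vanishes uniformly over statistics. This is compatible with large relative errors at very small levels.

Part 2 covers soft minimization of the last term of $r$. Taking $V(G)=\theta|w^\top GX|_\infty$ with $\theta\ge0$ gives $\lambda(Q)\le\theta\max_{i,j}|w_iX_{ij}|$. Part 3 concerns a bounded number of transformations, the regime considered by Wang et al. (2021).

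Their Conditions 3–5 allow arbitrary subsets of three classes:

- $\mathcal G_s$ contains the sign flips with equally many signs of each kind.
- $\mathcal G_p$ contains the permutations that exchange the halves of some equal split.
- $\mathcal G_c$ imposes the latter requirement within each cluster of size $J$, so $\mathcal G_p$ is the case $J=n$.

**Proposition 2 (The Classes of Wang et al.).**

1. *If $4\mid n$, the full class $\mathcal G_s$ has $D\le6(n-1)^{-2/3}$. If $n\equiv2\pmod4$, it has $D\ge1/2$.*
2. *For even $J\ge6$ and any number of clusters, the full class $\mathcal G_c$ has $1/J\le D\le CJ^{-1/2}$.*
3. *Each class has a subset for which, under i.i.d. Gaussian errors, some linear statistic has $p$-value zero with probability $1/2$.*

So those conditions alone do not make the oracle test valid, although the Wasserstein bounds of Wang et al. are unaffected. The full class $\mathcal G_p$ is asymptotically valid for every statistic, as is $\mathcal G_s$ when $4\mid n$. The full class $\mathcal G_c$ has this property exactly when $J\to\infty$.

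## 5 Discussion

On finite spaces, approximate validity for every statistic is equivalent to approximate conditioning. For transformations selected from the covariates, it is equivalent to spectral closeness to a subgroup. Under this requirement, the search for transformations with the best local power reduces asymptotically to a search over subgroups.

The results have three limits. First, necessity uses validity for all statistics, and a scheme may be valid for one given statistic without being conditional. Second, the errors are additive and the constants are not optimized, so the bounds say little about very small levels. Third, Theorem 1 is proved only for finite $\Omega$. Its constants do not depend on $|\Omega|$, but we have not extended it to general kernels on continuous spaces.

---

# Supplement

## A Proofs

We use one identity repeatedly. Given a block kernel $\Pi$, let $\zeta(x)=K(x,\{y:y\not\sim x\})$. Let $f_\xi=\sum_A\xi_A1_A$, where the $\xi_A$ are independent random signs. Then $\zeta=\mathbb E_\xi[f_\xi\cdot(\Pi-K)f_\xi]$, so
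$$
\|\zeta\|_1\le\|K-\Pi\|_\mu,\qquad\|\zeta\|_2\le\|K-\Pi\|_{2\to2}. \tag{2}
$$
For a matrix $W$, we write $W(A,B)$ for the sum of its entries over $A\times B$.

### Lemma 1

Let $p(y,v)$ be the value of $\pi^\Pi_T$ at data $y$ and $U=v$. For $a\in[0,1]$, put $f_a(y)=P(p(y,U)\le a)$. Then $\Pi f_a=a$. Define $\Delta(x)=\sup_a|Kf_a(x)-a|$.

*Reference distributions.* Fix a block $A$, a point $x\in A$ and a threshold $t$, and let $a=q_A(T>t)$. On $A$ we have $f_{a'}\le1\{T>t\}\le f_a$ for every $0\le a'<a$. Hence
$$
\sup_t|(K-\Pi)(x,\{T>t\})|\le\Delta(x)+\zeta(x).
$$
The left side also bounds $|\pi^K_T-\pi^\Pi_T|$, because each $p$-value is the same convex combination of two tail probabilities.

Partition $[0,1]$ into $2^j$ dyadic intervals $I_{jl}$, closed on the right, with $0$ in the first. Put $f_{jl}(y)=P(p(y,U)\in I_{jl})$. Binary expansion of $a$ and monotonicity of $f_a$ give, for every integer $k\ge1$,
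$$
\Delta\le2^{-k}+\sum_{j=1}^k\max_l|(K-\Pi)f_{jl}|.
$$
Each maximum is at most $\mathbb E_\xi|(K-\Pi)\sum_l\xi_lf_{jl}|$, and $|\sum_l\xi_lf_{jl}|\le1$. With (2), this gives $\mathbb E(\Delta+\zeta)\le2^{-k}+(k+1)\delta$. Optimizing over $k$ proves the first claim.

*Decisions.* Write $(y,v)\succ(x,u)$ if $T(y)>T(x)$, or if $T(y)=T(x)$ and $v<u$. The value of $\pi^K_T$ at $(x,u)$ is the probability of $(y,v)\succ(x,u)$ when $y$ has law $K(x,\cdot)$ and $v$ is uniform. Within a block, $p$ is nonincreasing in this order. Consequently,
$$
p\le a\ \Rightarrow\ \pi^K_T\le Kf_a+\zeta,\qquad p>a\ \Rightarrow\ \pi^K_T\ge Kf_a-\zeta .
$$
Fix $z>0$. If the tests disagree at level $\pi_0$, then either $|p-\pi_0|\le z$, or $|(K-\Pi)f_a|+\zeta\ge z$ for some $a\in\{\pi_0-z,\pi_0+z\}\cap[0,1]$. By (2) and Markov's inequality, this has probability at most $2z+4\delta/z$. Under the spectral assumption, it has probability at most $2z+8\lambda^2/z^2$. Minimizing over $z$ finishes the proof. ∎

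### Lemma 2

Let $W(x,y)=\mu(x)K(x,y)$. Since $2\mathbb E\pi^K_T-1=\sum W(x,y)\,\mathrm{sign}(T(y)-T(x))$,
$$
\Big|\sum_{x,y}W(x,y)\,\mathrm{sign}\big(T(y)-T(x)\big)\Big|\le2\delta\quad\text{for every }T. \tag{3}
$$
Next let $T=f$ take values $\pm1$, and put $s=f\cdot Kf$. Given $x$, either $\pi^K_f$ or $1-\pi^K_f$ is uniform on $[0,(1+s)/2]$. So the conditional mean of $\pi^K_f(1-\pi^K_f)$ is $1/6+(s-s^2)/12$. As $u(1-u)$ is 1-Lipschitz on $[0,1]$,
$$
\big|\langle f,Kf\rangle-\|Kf\|_2^2\big|\le12\delta. \tag{4}
$$

*Stationarity.* Taking $T=1_A$ in (3) gives $|\mu K-\mu|_1\le4\delta$. A maximal coupling of the second marginal of $W$ with $\mu$ then gives a joint law $W'$ with both marginals $\mu$ and $\sum|W-W'|\le4\delta$. Define
$$
\mu(x)S(x,y)=\tfrac12\{W'(x,y)+W'(y,x)\}.
$$
This kernel is reversible, and it satisfies the claim about symmetric $F$. Also, (3) holds for $W'$ with bound $6\delta$.

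*Reversibility.* The matrix $N=W'-W'^\top$ is antisymmetric with zero row and column sums. Let $A,B$ be disjoint, let $R$ be the complement of their union, and let $T$ equal $0,1,2$ on $A,B,R$. Since $N(A\cup B,R)=0$, inequality (3) for $W'$ gives $|N(A,B)|\le6\delta$.

For arbitrary sets and any matrix $N$,
$$
N(A,B)=N(A\setminus B,B)+N(A\cap B,B\setminus A)+N(A\cap B,A\cap B). \tag{5}
$$
Here the last term vanishes, so $|N(A,B)|\le12\delta$. A matrix with zero row and column sums satisfies
$$
\max_{|f|,|g|\le1}g^\top Nf=4\max_{A,B}|N(A,B)|. \tag{6}
$$
Thus $\|K-S\|_\mu\le4\delta+24\delta=28\delta$.

*Idempotence.* Replacing $K$ by $S$ in (4) gives $|\langle f,(S-S^2)f\rangle|\le96\delta$ for all $\pm1$-valued $f$. The matrix $N'(x,y)=\mu(x)(S-S^2)(x,y)$ is symmetric with zero row sums, so $|N'(A,A)|\le24\delta$ for all $A$. Polarization gives $|N'(A,B)|\le36\delta$ for disjoint sets. Now (5) and (6) give $\|S-S^2\|_\mu\le384\delta$. ∎

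### Lemma 3

Put $W(x,y)=\mu(x)S(x,y)$ and $\partial A=W(A,A^c)$. For $A\subseteq R$, put $\partial_RA=W(A,R\setminus A)$. For $|f|\le1$, reversibility gives
$$
\mathbb E\big(Sf(x)-Sf(y)\big)^2=2\langle Sf,(S-S^2)f\rangle\le2\delta. \tag{7}
$$

*Construction.* Let $c=1/24$. Call a nonempty $A\subseteq R$ *stable in $R$* if
$$
\partial_RA\le\partial_RA'+c\,\mu(A\triangle A')\quad\text{for all }A'\subseteq R .
$$
The set $R$ is stable in itself. Let $R_1$ be the whole space. While $R_i$ is nonempty, let $A_i$ be a stable subset of $R_i$ of least measure, and put $R_{i+1}=R_i\setminus A_i$. The sets $A_i$ form the partition.

*Expansion.* We claim that
$$
B\subseteq A_i,\quad\mu(B)\le\mu(A_i)/2\quad\Longrightarrow\quad\partial B\ge c\,\mu(B). \tag{8}
$$
Otherwise $\partial_{R_i}B<c\mu(B)$. Let $B'$ minimize $\partial_{R_i}B'+c\mu(B'\triangle B)$ over subsets of $R_i$. Comparison with $B$ gives $\mu(B'\triangle B)<\mu(B)$. Hence $B'$ is nonempty and $\mu(B')<\mu(A_i)$. By the triangle inequality for symmetric differences, $B'$ is stable in $R_i$. This contradicts the choice of $A_i$.

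*Part 1.* Put $f_i=S1_{A_i}$ and $e_i=\mathbb E(f_i(x)-f_i(y))^2$. Applying (7) to $\sum_i\xi_i1_{A_i}$ and averaging over the signs gives $\sum_ie_i\le2\delta$.

Since $\|f_i-1_{A_i}\|_1=2\partial A_i$, the set $Z_i=\{|f_i-1_{A_i}|\ge1/3\}$ has measure at most $6\partial A_i$. For $t\in(1/3,2/3)$, the set $A_i^t=\{f_i>t\}$ agrees with $A_i$ outside $Z_i$. It can therefore separate $x$ from $y$ only if $A_i$ does, or if one of the two points lies in $Z_i$. That event has probability at most $14\partial A_i$. By Cauchy–Schwarz,
$$
2\int_{1/3}^{2/3}\partial A_i^t\,dt\le\sqrt{14\,e_i\,\partial A_i}.
$$
So some $t$ has $\partial A_i^t\le6\sqrt{e_i\,\partial A_i}$. Stability, with the competitor $A_i^t\cap R_i$, gives
$$
\partial_{R_i}A_i\le6\sqrt{e_i\,\partial A_i}+\tfrac14\partial A_i .
$$
Let $\gamma=P(x\not\sim y)=\sum_i\partial A_i$. By symmetry of $W$, we have $\sum_i\partial_{R_i}A_i=\gamma/2$. Summing the last display gives $\gamma/4\le6\sqrt{2\delta\gamma}$, and hence $\gamma\le1152\,\delta$.

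*Part 2.* This is Cheeger's argument. Let $m$ equal a median of $g$ on each block, and let $u$ be either $(g-m)_+1_{A_i}$ or $(g-m)_-1_{A_i}$. Applying (8) to the level sets of $u^2$ gives
$$
c\|u\|_2^2\le\tfrac12\,\mathbb E|u(x)^2-u(y)^2|\le\|u\|_2\big\{\mathbb E(u(x)-u(y))^2\big\}^{1/2}.
$$
Thus $c^2\|u\|_2^2\le\mathbb E(u(x)-u(y))^2$. Summing over blocks and both signs,
$$
c^2\|g-m\|_2^2\le\mathbb E(g(x)-g(y))^2+2\,\mathbb E\big[(g-m)^2(x)\,1\{x\not\sim y\}\big].
$$
Part 2 follows because $\|g-\Pi g\|_2\le\|g-m\|_2$ and $m^2\le2\Pi(g^2)$.

*Part 3.* For $|f|,|h|\le1$ we have $\langle h,(\Pi S-\Pi)f\rangle=\langle(S-I)\Pi h,f\rangle\le2\gamma$. So $\|\Pi S-\Pi\|_\mu\le2\gamma$. Combining this with (7) and Part 2 for $g=Sf$ gives
$$
\|(S-\Pi)f\|_2^2\le C\delta\quad\text{for all }|f|\le1. \tag{9}
$$

It remains to obtain the same order in $L^1$. Let $g=Sf$, let $m$ be its blockwise median, and put $v=g-m$ and $B=\{v>0\}$. Then $|v|\le2$ and $\|v-Sv\|_1\le\delta+2\gamma$. By reversibility,
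$$
\langle S1_{B^c},v_+\rangle=\|v_+\|_1-\langle S1_B,v_+\rangle\le\langle1_B,v-Sv\rangle\le\delta+2\gamma .
$$
Since $\Pi1_{B^c}\ge1/2$, inequality (9) shows that $S1_{B^c}\ge1/4$ outside a set of measure $C\delta$. Hence $\|v_+\|_1\le C\delta$, and the same argument bounds $\|v_-\|_1$. Finally,
$$
\|(S-\Pi)f\|_1\le\|g-\Pi g\|_1+2\gamma\le2\|v\|_1+2\gamma\le C\delta.\qquad∎
$$

### Lemma 4

Fix $j$ and put $\ell=\frac12\log L_j$. The value $-\infty$ is harmless, because a $p$-value depends only on the ordering given by the statistic. Let $\tau$ be uniform on $[0,1]$ and $T_\tau=\lfloor\ell+\tau\rfloor$. When $L_j(x)>0$,
$$
\mathbb E_\tau\,\mathrm{sign}\big(T_\tau(y)-T_\tau(x)\big)=\psi\big(\ell(y)-\ell(x)\big),\qquad\psi(z)=\max\{-1,\min(z,1)\}.
$$
Apply (3) under $\mu_j$, average over $\tau$, and use $e^z\ge1+\psi(z)$. This gives
$$
\sum_{x,y}\bar\mu(x)K(x,y)\sqrt{L_j(x)L_j(y)}
=\sum_{x:\,\mu_j(x)>0}\ \sum_y\mu_j(x)K(x,y)e^{\ell(y)-\ell(x)}\ge1-2D_1 .
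$$
Now expand the square in the lemma and use $\sum_j\nu_jL_j\le1$. ∎

### Theorem 1

*Upper bounds on the errors.* Given a block kernel $\Pi$, form $\Pi_\mu$ by replacing $q_A$ with $\mu(\cdot\mid A)$ whenever $\mu(A)>0$. Then $\mu\Pi_\mu=\mu$ and $\|\Pi-\Pi_\mu\|_\mu\le|\mu\Pi-\mu|_1$. The loss inside the expectation in (1) therefore bounds the distance to $\Pi_\mu$ from both $K$ and $\Pi$. Lemma 1 and Jensen's inequality give $D_1\le C\phi(\eta)$ and $D\le6\sqrt\eta$.

*One prior.* Put $\delta=D_1$, and take $\mu_j,\nu_j,\bar\mu,L_j$ as in Lemma 4. By convexity of $d_1$, Lemma 2 applies to $\bar\mu$. Lemma 3 then gives a conditional expectation $\Pi$ under $\bar\mu$ with
$$
\|K-\Pi\|_{\bar\mu}\le C\delta. \tag{10}
$$
We make each point outside the support of $\bar\mu$ a singleton block. When $\mathcal M=\{\mu\}$, this is already the required kernel.

The function $\sum_j\nu_j(\sqrt{L_j(x)}-\sqrt{L_j(y)})^2$ is symmetric and at most $2$. By Lemmas 2 and 4, its mean under $\bar\mu(x)S(x,y)$ is at most $12\delta$. Apply Part 2 of Lemma 3 to each $\sqrt{L_j}$ and average over $j$. Since $\sum_j\nu_jL_j=1$ on the support, Part 1 bounds the boundary term, and
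$$
\sum_j\nu_j\big\|\sqrt{L_j}-\Pi\sqrt{L_j}\big\|_2^2\le C\delta .
$$
Let $f_j$ attain $\|K-\Pi\|_{\mu_j}$. Using $L_j\le2\Pi L_j+2(\sqrt{L_j}-\Pi\sqrt{L_j})^2$, we obtain
$$
\sum_j\nu_j\|K-\Pi\|_{\mu_j}\le C\delta+2\sum_x\bar\mu(x)\sum_j\nu_j\,\Pi L_j(x)\,|(K-\Pi)f_j(x)|. \tag{11}
$$

On each block of positive measure, the numbers $\nu_j\Pi L_j$ are constant and sum to one. Choose $j(A)$ to maximize $\sum_{x\in A}\bar\mu(x)|(K-\Pi)f_j(x)|$, and put $f=\sum_A1_Af_{j(A)}$. For $x\in A$, replacing $f_{j(A)}$ by $f$ changes $(K-\Pi)f_{j(A)}(x)$ by at most $2\zeta(x)$. By (2), the double sum in (11) is thus at most $3\|K-\Pi\|_{\bar\mu}$.

The stationarity step of Lemma 2 also gives $|\mu_j\Pi-\mu_j|_1\le\|K-\Pi\|_{\mu_j}+4\delta$. Together with (10),
$$
\sum_j\nu_j\big\{\|K-\Pi\|_{\mu_j}+|\mu_j\Pi-\mu_j|_1\big\}\le C\delta. \tag{12}
$$

*All null laws.* The block kernels form a compact set, on which the loss is continuous for each $\mu$. For any finite subfamily of $\mathcal M$, inequality (12) and the minimax theorem give a law on block kernels with expected loss at most $C\delta$ under every member. The laws on this compact set form a weakly compact set. The finite intersection property then gives one law that works for all of $\mathcal M$. Hence $\eta\le CD_1$.

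For this law, apply Lemma 1 to the pairs $(K,\Pi_\mu)$ and $(\Pi,\Pi_\mu)$. Jensen's inequality and $D_1\le D$ give the remaining claims. ∎

### Theorem 2

*Reduction.* An invariant $\varepsilon$ has the same law as $x\varepsilon$, where $x$ is an independent uniform element of $\Gamma$. Conditioning on $\varepsilon$ gives the finite model with $\Omega=\Gamma$, uniform $\mu$ and kernel $K_Q$. Conversely, finitely many proper subspaces cannot cover $\mathbb R^n$, so some orbit is free. On that orbit, every statistic of the finite model is realized. Hence $D(Q)$ and $D_1(Q)$ equal the errors of the finite model.

The kernel $K_H$ is the conditional expectation for the cosets $Hx$, and $\|\cdot\|_\mu\le\|\cdot\|_{2\to2}$. Lemma 1 and (2) therefore prove every claim except $\lambda(Q)\le CD_1(Q)$.

*Translates of the partition.* By (10), there is a conditional expectation $\Pi$ with $\delta:=\|K_Q-\Pi\|_\mu\le CD_1(Q)$. Since $\lambda(Q,\Gamma)\le1$, we may assume $\delta<1/64$.

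For $h\in\Gamma$, let $\Pi_h$ correspond to the blocks $Ah$. As $K_Q$ commutes with right translations, $\|\Pi-\Pi_h\|_\mu\le2\delta$. Call $x$ *good* if the intersection of its two blocks contains more than half of each. By (2), used in both directions, and Markov's inequality, the points that are not good have measure at most $8\delta$. Two good points share a block of $\Pi$ exactly when they share a block of $\Pi_h$, because two subsets that each fill more than half of a block must meet.

*The subgroup.* Put $E_g=\{x:gx\sim x\}$ and $\omega(g)=\mu(E_g)$. The corresponding set for $\Pi_h$ is $E_gh$, so $\mu(E_g\triangle E_gh)\le16\delta$. Averaging over $h$ gives $2\omega(g)(1-\omega(g))\le16\delta$.

Let $H=\{g:\omega(g)>1/2\}$. This set contains the identity, and $1-\omega(g)\le16\delta$ on it. For $g,g'\in H$, transitivity of $\sim$ gives $1-\omega(gg')\le32\delta<1/2$. So $H$ is a subgroup. By (2), $\sum_gQ(g)(1-\omega(g))\le\delta$, and hence $Q(H^c)\le2\delta$.

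These facts imply
$$
\|K_H-K_HK_Q\|_\mu\le4\delta,\qquad\|K_HK_Q-K_H\Pi\|_\mu\le\delta,\qquad\|K_H\Pi-\Pi\|_\mu\le32\delta .
$$
Therefore $\|K_H-K_Q\|_\mu\le38\delta$.

*The spectral norm.* Grothendieck's inequality states that, for any real matrix $N$ and unit vectors $u_x,v_y$ in a real Hilbert space,
$$
\sum_{x,y}N(x,y)\langle u_x,v_y\rangle\le2\max_{|f|,|g|\le1}g^\top Nf .
$$
We apply it as in Conlon and Zhao (2017). The operator $B=K_Q-K_H$ commutes with right translations. So for unit vectors $u,v\in L^2(\mu)$,
$$
\langle u,Bv\rangle=\sum_{x,y}\mu(x)B(x,y)\,\mathbb E_h[u(xh)v(yh)]\le2\|B\|_\mu ,
$$
where $h$ is uniform on $\Gamma$. Thus $\lambda(Q,H)\le76\delta$. ∎

### Corollary 1

Under $H_0$,
$$
T_n=w^\top\varepsilon+\sqrt n\,a^\top(I-MX^\top X/n)(\hat\beta-\beta),\qquad
w^\top G\hat\varepsilon=w^\top G\varepsilon-w^\top GX(\hat\beta-\beta).
$$
So $w^\top G\hat\varepsilon-T_n$ and $w^\top(G\varepsilon-\varepsilon)$ differ by at most $r$ in mean absolute value under $Q$. By Markov's inequality, up to an error $\min(1,r/u)$, the value $\hat\pi$ lies between the two numbers $Q\{w^\top G\varepsilon>w^\top\varepsilon\pm u\}$.

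By Lemma 1, replacing $Q$ with the uniform law on $H$ costs at most $C\phi(\lambda(Q,H))$ in expectation. The two resulting numbers bracket $\pi^H_T$, and their expected difference is at most the last term in the corollary. ∎

### Remarks 1 and 2

Let $\Gamma=\{\pm1\}$ and $Q(-1)=t\le1/4$. Then $\lambda(Q)=2t$ and $|\pi^Q_T-U|\le t$. So the lower bound on $D_1(Q)$ is attained.

For the upper bound, identify the cyclic group of order $m>2k$ with the $m$th roots of unity. Let
$$
Q(z)=m^{-1}\Big(1+k^{-1}\sum_{j=1}^k\operatorname{Im}z^j\Big),
$$
so that $\lambda(Q,\Gamma)=1/(2k)$. Let $T(z)\in[0,1)$ be the argument of $z$ as a fraction of a full turn. For $z\ne1$, we have $P(T(zx)>T(x))=1-T(z)$. The $j$th sine coefficient of $1-t$ on $[0,1]$ is a positive constant times $1/j$. Hence, as $m\to\infty$, $\mathbb E\pi^Q_T-1/2$ tends to a positive constant times $k^{-1}\sum_{j\le k}1/j$. This proves Remark 1.

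For Remark 2, the inequality $\bar\pi\ge\pi^Q_T$ gives $\bar D\le D(Q)$. Put $q=\max_gQ(g)$. For injective $T$ on $\Gamma$, we have $\bar\pi-\pi^Q_T\le q$. Using both $T$ and $-T$ shows that $\pi^Q_T$ is within $\bar D+q$ of uniform in Kolmogorov distance.

For a general $T$, break ties with independent uniform labels $\tau_y$, ranking smaller labels higher. Given $x$, $U$ and $\tau_x$, the resulting $p$-value has variance at most $q$. Its mean is within $q$ of the value of $\pi^Q_T$ at $(x,\tau_x)$. So the first two moments of $\pi^Q_T$ are within $C(\bar D+q)$ of the uniform moments. This gives (3) and (4), the only consequences of validity used for the lower bound in Theorem 2. ∎

### Proposition 1

Decomposing the regular representation shows that $\lambda(Q,H)$ is the largest operator norm of $\mathbb E_Q\sigma(G)-\mathbb E_H\sigma(G)$ over the irreducible unitary representations $\sigma$ of $\Gamma$.

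*Part 1.* We use the dimension argument for quasirandom groups (Gowers, 2008). Plancherel's identity gives
$$
\sum_\sigma\dim(\sigma)\,\|\mathbb E_Q\sigma(G)\|_{\mathrm{HS}}^2=\chi. \tag{13}
$$
For $n\ge5$, every irreducible representation other than the trivial and sign representations has dimension at least $n-1$. Its average over $A_n$ is zero, as is its average over all permutations. Taking $H$ to be one of these two groups proves the bound. A fraction $\rho$ of $A_n$ has $\chi=2/\rho$ and $b=1$, so Theorem 2 gives the bound on $D$.

The even permutations with $(G\varepsilon)_1=\varepsilon_2$ form a fraction $1/n$ of $A_n$. For $T=\varepsilon_1$ and i.i.d. Gaussian errors, their $p$-value is zero with probability $1/2$.

*Part 2.* The characters are the products $\prod_{i\in I}G_{ii}$. Given the other signs, any one sign has mean at most $\tanh(\iota/2)\le\iota/2$ in absolute value. Hence $\lambda(Q,\Gamma)\le\iota/2$. For the second claim, take the set $\{G:G_{11}=-1\}$ and $T=\varepsilon_1$.

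*Part 3.* Kassabov (2007) proved that the groups $A_n$ have symmetric generating sets of bounded size whose Cayley graphs have spectral gap bounded away from zero. Let $Q$ be the law of $C\log(2+1/\delta)$ steps of the lazy walk on these generators.

For sign flips, suppose $H$ is not contained in the group generated by the support of $Q$. Then some character equals one on the support and is nontrivial on $H$, so $\lambda(Q,H)\ge1$. The generated group has at most $2^m$ elements. ∎

### Proposition 2

*Part 1.* Let $b_k=\mathbb E\prod_{i\le k}G_{ii}$ under the uniform law on $\mathcal G_s$. Multiplying $\sum_iG_{ii}=0$ by this product and taking expectations gives $kb_{k-1}+(n-k)b_{k+1}=0$. Also, $b_0=1$, $b_1=0$ and $b_{n-k}=(-1)^{n/2}b_k$. Hence $|b_k|\le1/(n-1)$ for $0<k<n$.

If $4\mid n$, then $b_n=1$. The subgroup $H$ of flips with an even number of negative signs then has $\lambda(Q,H)\le1/(n-1)$, and Theorem 2 applies. Otherwise, every $G\in\mathcal G_s$ negates $T=\prod_i\varepsilon_i$. Under Gaussian errors, its $p$-value is zero with probability $1/2$.

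*Part 2.* A permutation of $J$ objects exchanges the halves of some split exactly when all its cycles have even length. With weight $u$ per cycle, such permutations have exponential generating function $(1-z^2)^{-u/2}$. Setting $u=1$ shows that they form a fraction $\binom J{J/2}2^{-J}\ge(2J)^{-1/2}$ of all permutations. Setting $u=-1$ gives $b=-1/(J-1)$.

Their uniform law is invariant under conjugation, so each $\mathbb E_Q\sigma(G)$ is a scalar matrix. By (13) and the value of $b$, its norm is at most $(2J)^{1/4}/(J-1)$ for every nontrivial $\sigma$. With several clusters, the irreducible representations are tensor products and the law is a product, so the same bound holds. Theorem 2 gives $D\le CJ^{-1/2}$.

For the lower bound, take $T=\varepsilon_1$ and i.i.d. Gaussian errors. No member of $\mathcal G_c$ has a fixed point. The $p$-value is therefore zero whenever $\varepsilon_1$ is the largest error in its cluster, which has probability $1/J$.

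*Part 3.* In $\mathcal G_s$, retain the flips with $G_{11}=-1$ and take $w=e_1$. In $\mathcal G_p$ or $\mathcal G_c$, fix a split $N_1,N_2$ that halves every cluster, retain the permutations that exchange $N_1$ and $N_2$, and take $w=1_{N_1}-1_{N_2}$. In each case $w^\top G=-w^\top$ for every retained $G$. So the $p$-value of $w^\top\varepsilon$ is zero whenever $w^\top\varepsilon>0$. ∎
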